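# CRITICALITY, REPULSION, AND THE MEMORY OF ANALYTIC MEAN-FIELD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which features of a mean-field interaction force a sequential sampler to remember? We study Gibbs laws on a fixed alphabet of $d+1$ symbols whose energy is an analytic function of the empirical distribution, assuming that the free energy is minimized in the interior of the simplex. Two invariants govern memory at fixed total-variation error. The first is $N_n=n^{d/2-\lambda}(\log n)^{m-1}$, where $\lambda$ is the real log canonical threshold of the free energy and $m$ is its multiplicity. The second is a number $\tau$ that counts the repulsive directions of the interaction, weighted by their strength. For every such model and every error in $(0,1)$, the optimal dimension of a quantum memory is $\Theta(N_n)$. If $\tau=0$, the optimal number of classical states is also $\Theta(N_n)$. If $\tau>0$ and the error is below a model-dependent constant, that number lies between $N_nn^{\tau/23}$ and $O(N_nn^{\lceil\tau\rceil/2})$. These bounds identify exactly which models have bounded memory and which admit an unbounded quantum saving. They do not determine the exact classical exponent when $\tau>0$.

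## 1 INTRODUCTION

A sampler that cannot reread its output must carry all dependence between past and future in its state. Anonymous (2026) determined the cost of this for the ferromagnetic Curie–Weiss model. At small fixed error, $\Theta(n^{1/4})$ states are needed at the critical point, and a bounded number suffices at every other positive coupling. The exponent agrees with the known growth of the mutual information between the two halves of the sample. This suggests that memory in mean-field models is the cost of criticality and can be read from a single cut.

We show that criticality accounts for the whole cost of a quantum sampler, but only part of the cost of a classical one. A classical sampler also pays for repulsion. Repulsion makes the empirical distribution fluctuate less than it would for independent spins. To reproduce this, the sampler must cancel its own random fluctuations, and it must do so on every time scale.

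The antiferromagnetic Potts model on the complete graph illustrates the second cost. It has no phase transition, and its density with respect to the uniform law is bounded independently of $n$. A bounded quantum memory samples it to any fixed accuracy. Yet with $q$ colors, coupling $\beta=q$, and small fixed error, a classical sampler needs $n^{\Theta(q)}$ states.

**Contributions.** All results concern analytic interactions with interior free-energy minimizers. First, we determine quantum memory up to a constant factor for all such models, and classical memory for those without repulsion. Multicritical points and singular continua of minimizers are included. Second, we prove that at small error repulsion multiplies the classical cost by a power of $n$. Third, we give a classical construction that uses only $\lceil\tau\rceil$ counters, however many repulsive directions there are. For $\tau\ge1/2$, the upper and lower bounds on the extra exponent agree up to an absolute constant factor.

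**Relation to prior work.** We take the classical interface from Anonymous (2026). Our single-cut bound and our localization extend that paper's near-diagonal argument and its discretized auxiliary field. Wilms et al. (2012) and Cohen et al. (2015) computed shared information in mean-field models. The latter treat general interactions, find bounded information away from criticality in the canonical ensemble, and discuss higher-order critical points. The asymptotics of singular Laplace integrals are classical (Arnold et al., 1988; Watanabe, 2009).

Liggett et al. (2007) show that ferromagnetic quadratic models are mixtures of i.i.d. laws, whereas the Curie–Weiss antiferromagnet is not. This does not limit samplers whose state changes over time. Eldan (2018) approximates mean-field laws by mixtures in transport distance, and Koehler et al. (2022) bound the running time of low-rank Ising sampling. Quantum memory savings are known in other settings (Aghamohammadi et al., 2016; Garner et al., 2016; Glasser et al., 2019).

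The idea of adding information over time scales comes from the coin-problem lower bound of Braverman et al. (2020); see also Braverman et al. (2021). There the state is independent of future inputs. A generator's state may anticipate future outputs, and Lemma 7 accounts for both kinds of information within one entropy budget.

## 2 INTERFACE AND MAIN RESULTS

Identify the symbols $0,1,\dots,d$ with the vectors $0,e_1,\dots,e_d\in\mathbb R^d$. A law on symbols is then a point $p$ of the simplex $\Delta\subset\mathbb R^d$, with $p_0=1-\sum_{a\ge1}p_a$. Let $F$ be continuous on $\Delta$ and real analytic in its interior. The target is

$$P_n(x)=Z_n^{-1}e^{nF(L(x))},\qquad L(x)=\frac1n\sum_{t=1}^nx_t. \tag{1}$$

Put $\phi(p)=\sum_{a=0}^dp_a\log p_a$, and call $\Phi=\phi-F$ the free energy. Add a constant to $F$ so that $\min\Phi=0$. **We assume throughout that $\mathcal M=\{\Phi=0\}$ lies in the interior of $\Delta$.** This holds for every polynomial $F$, because the inward derivative of $\phi$ at the boundary is $-\infty$. Logarithms are natural, and asymptotic statements fix $F$ and $\varepsilon$ as $n\to\infty$.

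**Definition 1 (Generators).** A classical generator starts in a fixed state $S_0$. At step $t$ it draws $(X_t,S_t)$ from a kernel depending only on $t$ and $S_{t-1}$, and outputs $X_t$. Its width is the largest number of values of any $S_t$. A quantum generator instead applies a quantum instrument with outcome $X_t$ to a memory register. Its width is the largest dimension of that register. Let $K_\varepsilon(P)$ and $K^{\rm q}_\varepsilon(P)$ be the least widths for which the output law is within total variation $\varepsilon$ of $P$.

Classical generators are a special case of quantum ones, so $K^{\rm q}_\varepsilon\le K_\varepsilon$. Neither quantity charges for the clock or for the description of the transitions.

**The critical invariant.** We use the following consequence of resolution of singularities (Arnold et al., 1988, Chapter 7; Watanabe, 2009). There are a rational $\lambda>0$, an integer $m\ge1$, and a nonzero finite measure $\mu$ on $\mathcal M$ such that

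$$\lim_{s\to\infty}\frac{s^{\lambda}}{(\log s)^{m-1}}\int_\Delta g(p)e^{-s\Phi(p)}\,dp=\int g\,d\mu \tag{2}$$

for every continuous $g$. The expansion is usually stated for smooth $g$. Its leading coefficient is a positive functional, which gives (2). Define

$$N_n=n^{d/2-\lambda}(\log n)^{m-1}.$$

**The repulsive invariant.** Let $\Sigma_p=\operatorname{diag}(p)-pp^\top=(\nabla^2\phi(p))^{-1}$, and put $A_p=\Sigma_p^{1/2}\nabla^2F(p)\Sigma_p^{1/2}$. If the negative eigenvalues of $A_p$ are $-h_1,\dots,-h_k$, we say that $p$ has $k$ repulsive directions. Define

$$\tau(p)=\sum_{i=1}^k\frac{h_i}{1+h_i},\qquad \tau=\max_{p\in\operatorname{supp}\mu}\tau(p).$$

**Theorem 2 (The cost of criticality).** *For every $\varepsilon\in(0,1)$,*

$$K^{\rm q}_\varepsilon(P_n)=\Theta(N_n),\qquad K_\varepsilon(P_n)=O\big(N_n\,n^{\lceil\tau\rceil/2}\big).$$

*In particular, $K_\varepsilon(P_n)=\Theta(N_n)$ if $\tau=0$.*

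**Theorem 3 (The cost of repulsion).** *Suppose that $\tau>0$ is attained at a point of $\operatorname{supp}\mu$ with $k$ repulsive directions, and put $\gamma=1-\tau/k$. There is $\varepsilon_0(F)>0$ such that, for $\varepsilon\le\varepsilon_0(F)$ and all large $n$,*

$$K_\varepsilon(P_n)\ge N_n\,n^{\theta},\qquad \theta=\max\left\{\frac{\tau}{23},\ \frac k2\left(1-\frac{6}{\log(2/\gamma)}\right)\right\}.$$

As $\gamma\to0$, the ratio of $\theta$ to the upper exponent $\lceil\tau\rceil/2$ tends to one.

**Corollary 4 (Two dichotomies).** *The ratio $K_\varepsilon(P_n)/K_\varepsilon^{\rm q}(P_n)$ is bounded for every fixed $\varepsilon\in(0,1)$ if and only if $\tau=0$. The width $K_\varepsilon(P_n)$ is bounded for every fixed $\varepsilon\in(0,1)$ if and only if $\nabla^2\Phi\succ0$ and $\nabla^2F\succeq0$ at every point of $\mathcal M$.*

Table 1: Examples, verified in Appendix A. In the last row $\beta>0$ and $\tau=(q-1)\beta/(q+\beta)$, and the classical lower bound requires small error.

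| Model | Quantum width | Classical width |
|---|---|---|
| Critical Curie–Weiss | $\Theta(n^{1/4})$ | $\Theta(n^{1/4})$ |
| Tricritical Blume–Capel | $\Theta(n^{1/3})$ | $\Theta(n^{1/3})$ |
| A convex $F$ with $\mathcal M$ two crossing circles | $\Theta(\sqrt n\log n)$ | $\Theta(\sqrt n\log n)$ |
| $q$-color antiferromagnet, $F=-\frac\beta2\sum_ap_a^2$ | $\Theta(1)$ | between $n^{\tau/23}$ and $O(n^{\lceil\tau\rceil/2})$ |

For the antiferromagnet at $\beta=1$, the width is $O(\sqrt n)$ for every fixed number of colors. As $\beta\to\infty$, the exponents in Theorems 2 and 3 both tend to $(q-1)/2$.

## 3 CRITICALITY: ONE CUT AND A QUANTUM REALIZATION

A possible value of $L$ is called a *type*. For an interval $J$ of times, write $Y_J=\sum_{t\in J}X_t$. An event has *overwhelming probability* if its complement has probability $O(n^{-r})$ for every $r$. Fix a compact convex set $\Omega$ in the interior of $\Delta$ whose interior contains $\mathcal M$. Appendix A proves the following estimates.

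**Lemma 5 (Free-energy estimates).** *Under $P_n$:*

*(a) $Z_n\asymp N_n$. Every type has probability $O(n^{-d/2}/N_n)$, and a type $\ell\in\Omega$ has probability of order $n^{-d/2}e^{-n\Phi(\ell)}/N_n$. Hence $P_n(|L-v|\le r/\sqrt n)\le Cr^d/N_n$ for all $v$ and all $r\ge1$.*

*(b) On $\Omega$ we have $|\nabla\Phi|^2\le C\Phi$, so $\sqrt\Phi$ is Lipschitz there. The variable $n\Phi(L)$ is tight. For fixed $B,\sigma>0$, only $O(N_n)$ points $z\in\Delta\cap(\sigma/\sqrt n)\mathbb Z^d$ satisfy $n\Phi(z)\le B$.*

*(c) $L$ converges in law to a measure $\bar\mu$ with the same support as $\mu$. For a smooth $\psi\ge0$ supported inside $\Omega$, a matrix $\Xi$, and $T_0>0$,*

$$\limsup_n\mathbb E\big[\psi(L)\min\{T_0,n|\Xi\nabla\Phi(L)|^2\}\big]\le\int\psi\operatorname{tr}(\Xi\nabla^2\Phi\,\Xi^\top)\,d\bar\mu .$$

*(d) $P_n(\cdot\mid L=\ell)\le(n+1)^d\ell^{\otimes n}$. The event $\mathcal T$ that $\big|Y_J-|J|L\big|\le\sqrt{|J|}\log n$ for all intervals $J$ has overwhelming probability.*

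**The cut lower bound.** Consider a quantum generator of width $W$ whose output law $Q$ is within $\varepsilon$ of $P_n$. Split the output at $\lfloor n/2\rfloor$ into $(u,v)$. Then $Q(v\mid u)=\operatorname{tr}(\rho_uE_v)$ for density matrices $\rho_u$ and a measurement $(E_v)$. Consequently $Q(v\mid u)\le\operatorname{tr}E_v$ and $\sum_v\operatorname{tr}E_v\le W$.

Let $U,V$ be the empirical distributions of the two halves. Put

$$w(\ell)=\sum_{v:\,|V(v)-\ell|\le3r/\sqrt n}\operatorname{tr}E_v .$$

Lemma 5(a) gives $\mathbb E_{P_n}w(L)\le Cr^dW/N_n$. Let $\mathcal E$ be the event that $U$ and $V$ are both within $r/\sqrt n$ of $L$ and that $w(L)\le s$.

Suppose a prefix $u$ has a completion in $\mathcal E$ with total type $\ell$. Every completion of $u$ in $\mathcal E$ then has $|V-\ell|\le|V-U|+|U-\ell|\le3r/\sqrt n$. Thus $Q(\mathcal E\mid u)\le s$, and so $Q(\mathcal E)\le s$.

Under $P_n$, the hypergeometric variance formula gives $\mathbb E|U-L|^2+\mathbb E|V-L|^2\le C/n$. Markov's inequality yields

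$$\varepsilon\ge P_n(\mathcal E)-Q(\mathcal E)\ge1-\frac C{r^2}-\frac{Cr^dW}{sN_n}-s.$$

Taking $s=(1-\varepsilon)/3$ and a large constant $r$ proves $W\ge cN_n$.

**A local expansion.** For $z\in\Omega$, put $\xi_z=\sqrt n(L-z)$. Since $\log z^{\otimes n}(x)=n\phi(z)+\sqrt n\nabla\phi(z)\cdot\xi_z$, we can write $P_n=Z_n^{-1}z^{\otimes n}G_z(\xi_z)$, where

$$\log G_z(\xi)=-n\Phi(z)-\sqrt n\nabla\Phi(z)\cdot\xi+\tfrac12\xi^\top\nabla^2F(z)\xi+O(n^{-1/2}). \tag{3}$$

The remainder bound holds in $C^1$ on bounded sets of $\xi$, uniformly in $z$. If $n\Phi(z)\le B$, all coefficients are bounded, by Lemma 5(b).

**The quantum upper bound.** Let $\chi(\xi)=\prod_a(1-|\xi_a|)_+$. Its integer translates sum to one. Let $\mathcal Z$ consist of the points of $\Delta\cap n^{-1/2}\mathbb Z^d$ with $n\Phi\le B$. By Lemma 5(b), $|\mathcal Z|=O(N_n)$, and for large $B$ the vector

$$\Psi_0=\sum_{z\in\mathcal Z}\chi(\xi_z)\sqrt{P_n}=Z_n^{-1/2}\sum_{z\in\mathcal Z}\sqrt{z^{\otimes n}}\,g_z(\xi_z),\qquad g_z=\chi\sqrt{G_z},$$

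is as close as desired to $\sqrt{P_n}$ in $\ell^2$.

The functions $g_z$ are uniformly bounded, uniformly Lipschitz, and supported in $[-1,1]^d$. Periodize them with period $2r>2$ and take Fejér means. This gives trigonometric polynomials $\tilde g_z$ with $O_{B,r}(1)$ terms, bounded by $\sup g_z$, and within $1/r$ of $g_z$ on $[-r,r]^d$. Let $\Psi$ be obtained from $\Psi_0$ by replacing each $g_z$ with $\tilde g_z$.

The sum $\sum_z(1+|\xi_z|)^{-d-1}$ is bounded. Cauchy–Schwarz therefore gives

$$\|\Psi-\Psi_0\|_2^2\le\frac C{Z_n}\sum_{z\in\mathcal Z}\mathbb E_{z^{\otimes n}}\Big[(1+|\xi_z|)^{d+1}|\tilde g_z-g_z|^2(\xi_z)\Big]\le\frac{C_B}{r^2}.$$

The last step uses the bounded $(d+3)$rd moment of $\xi_z$. Choose $B$ and then $r$ large, and normalize $\Psi$. Then $\mathrm{TV}(|\Psi|^2,P_n)\le\|\Psi-\sqrt{P_n}\|_2\le\varepsilon$.

Each Fourier term $\sqrt{z^{\otimes n}}e^{i\omega\cdot\xi_z}$ is a product vector. Hence the span $\mathcal H_t$ of the suffix vectors $\Psi(u,\cdot)$, over prefixes $u$ of length $t$, has dimension $O(N_n)$. The inclusion $\mathcal H_{t-1}\subset\mathbb C^{d+1}\otimes\mathcal H_t$ is an isometry. Applying it and measuring the first factor at each step generates $|\Psi|^2$, as in Schön et al. (2005). This proves the quantum part of Theorem 2.

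## 4 CLASSICAL GENERATION: A HIDDEN COUNTING SCHEDULE

A classical generator has no phases with which to cancel fluctuations. It could track each of $k$ repulsive directions with a counter of size $O(\sqrt n)$. We use fewer counters and reassign them at random times' intervals of equal length. The assignment is never output, and averaging over it produces the required interaction.

Call $f$ a *path weight of width $W$* if $f(x)=\sum_{s_1,\dots,s_n}\prod_tw_t(s_{t-1},x_t,s_t)$, where $w_t\ge0$ and each $s_t$ has at most $W$ values. A nonzero path weight, once normalized, is the law of a generator of the same width. To obtain the kernels, multiply $w_t$ by the total continuation weight from $s_t$ and divide by that from $s_{t-1}$.

**Lemma 6 (Hidden schedule).** *Let $z_n$ converge to an interior point of $\Delta$, and put $\zeta=\sqrt n\,\Sigma_{z_n}^{-1/2}(L-z_n)$. Fix $v\in\mathbb R^d$ and $A\succeq0$, and let $j=\lceil\operatorname{tr}A(I+A)^{-1}\rceil$. For every $\kappa>0$ and all large $n$, the law proportional to $z_n^{\otimes n}e^{v\cdot\zeta-\zeta^\top A\zeta/2}$ is within $\kappa$ of the output of a classical generator of width $O(n^{j/2})$.*

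*Proof.* Rotate coordinates so that $A=\operatorname{diag}(h_i)$, and set $r_i=h_i/(1+h_i)$. Lay half-open intervals of lengths $r_i$ end to end in $[0,j)$. Select those that meet a uniformly shifted copy of $\mathbb Z$. This gives a random coordinate projection $\Pi$ of rank at most $j$, with mean $\bar\Pi=\operatorname{diag}(r_i)$.

Split time into $T$ nearly equal blocks, and write $\zeta=\sum_b\zeta^{(b)}$ accordingly. With independent copies $\Pi_b$ and a parameter $s>0$, define

$$f(x)=\frac{e^{v\cdot\zeta}}{c_s}\,\mathbb E_\Pi\exp\Big(-\frac1{2s}\Big|\sum_{b=1}^T\Pi_b\zeta^{(b)}\Big|^2\Big),\qquad c_s=\prod_i\Big(\frac s{s+r_i(1-r_i)}\Big)^{1/2}.$$

We let $n\to\infty$, then $T\to\infty$, then $s\to0$. Under $z_n^{\otimes n}$, the $\zeta^{(b)}$ converge to independent $N(0,I/T)$ vectors. Given these vectors, the terms $(\Pi_b-\bar\Pi)\zeta^{(b)}$ are independent and centered. As $T\to\infty$, we have $\max_b|\zeta^{(b)}|\to0$ and $\sum_b\zeta^{(b)}\zeta^{(b)\top}\to I$ in probability. The conditional law of the sum of these terms therefore tends to $N(0,\operatorname{diag}(r_i(1-r_i)))$. A Gaussian integral shows that $f$ approaches

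$$\exp\Big(v\cdot\zeta-\frac12\sum_i\frac{r_i^2\zeta_i^2}{s+r_i(1-r_i)}\Big).$$

As $s\to0$, the $i$th coefficient tends to $r_i/(1-r_i)=h_i$. The first two limits hold in $L^1$ because $f\le e^{v\cdot\zeta}/c_s$, which is bounded in $L^2$. The last is dominated by $e^{v\cdot\zeta}$. So we can fix $s$ and $T$ for which $f$ is as close as desired to $e^{v\cdot\zeta-\zeta^\top A\zeta/2}$ in $L^1(z_n^{\otimes n})$, for all large $n$.

It remains to approximate $z_n^{\otimes n}f$ by a path weight. The factor $z_n^{\otimes n}e^{v\cdot\zeta}$ is a product over sites and needs no state. Each coordinate of $\sqrt n\,\zeta^{(b)}$ is the sum over the block of a linear form in $X_t-z_n$. These forms converge as $n\to\infty$. Replace them by fixed nearby rational forms. Each running sum then lies in a coset of a fixed lattice, and the coset is determined by the clock.

During block $b$, retain $\Pi_b$ and the at most $j$ selected running sums. Give a path weight zero if one of these sums exceeds $r\sqrt n$ in absolute value. At the end of the block, divide the sums by $\sqrt n$, round to mesh $1/r$, and add them to an accumulator. The accumulator has a bounded number of values. Apply the Gaussian weight to it at the last step.

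The width is $O(n^{j/2})$. The Gaussian weight is bounded and Lipschitz. Kolmogorov's maximal inequality and Cauchy–Schwarz thus make the added $L^1$ error arbitrarily small, once $r$ is large and the rational forms are accurate. ∎

Appendix B approximates $P_n$ by a mixture of $O(N_n)$ laws of this kind, each with $j\le\lceil\tau\rceil$. That completes Theorem 2.

## 5 REPULSION: AN OBSTRUCTION AT EVERY SCALE

A single cut cannot prove Theorem 3. In the Potts antiferromagnet, the density is a bounded Lipschitz function of the normalized sums on the two sides of a cut. Quantizing those sums gives an approximate factorization with a bounded number of terms.

We instead condition on the states at the endpoints of a partition into blocks. The blocks become independent, so their conditional variances add. The total variance can be as small as repulsion requires only if the endpoint states predict part of each block sum. This holds at every block length. The next lemma charges these predictions to the entropy of the state.

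**Lemma 7 (Information across scales).** *Let $(S_0,X_1,S_1,\dots,X_{n'},S_{n'})$ be finitely valued. Suppose that its law has relative entropy at most $\eta$ from the path law of a classical generator with some initial distribution. Suppose also that the law of $X$ has relative entropy at most $\eta$ from a product law. Let $1\le b_0<\dots<b_M\le n'$ be integers with $b_i>2b_{i-1}$. For $J=(a,c]\subset(0,n']$ of length $b_i$, with $i\ge1$, put $J^\circ=(a+b_{i-1},c-b_{i-1}]$. Then*

$$\sum_{i=1}^M\sum_{|J|=b_i}I(S_a,S_c;X_{J^\circ})\le\sum_{t=0}^{n'}H(S_t)+2Mn'\eta .$$

*Proof.* Let $\mathcal P_a$ be the whole path through time $a$. By the chain rule,

$$\begin{aligned}I(S_a,S_c;X_{J^\circ})\le{}&I(X_{>c};X_{J^\circ})+I(S_a;X_{J^\circ}\mid X_{>c})\\&+I(\mathcal P_a;X_{J^\circ}\mid S_a,X_{>c})+I(S_c;X_{J^\circ}\mid\mathcal P_a,X_{>c}).\end{aligned}$$

A conditional mutual information is at most the relative entropy from any law with the corresponding conditional independence. So the first term is at most $\eta$, and the third is at most $I(\mathcal P_a;X_{>a}\mid S_a)\le\eta$.

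Fix $a$. The second term is at most $I(S_a;X_{(a+b_{i-1},a+b_i]}\mid X_{>a+b_i})$. Its sum over $i$ is at most $I(S_a;X_{>a})$.

Fix $c$. The fourth term is at most $H(S_c\mid\mathcal P_{c-b_i},X_{>c})-H(S_c\mid\mathcal P_{c-b_{i-1}},X_{>c})$. Its sum over $i$ is at most $H(S_c\mid X_{>c})$.

Finally, sum over $a$ and $c$ and use $I(S_t;X_{>t})+H(S_t\mid X_{>t})=H(S_t)$. ∎

Appendix C applies this lemma conditionally on $L$, to a part of the generator's law that is dominated by the target. After this conditioning, a state of a width-$W$ generator has average entropy at most about $\log(W/N_n)$. Each factor of $16$ in block length costs at least about $\tau/8$ of that budget. Since $8\log16<23$, this gives the first exponent in Theorem 3.

## 6 DISCUSSION AND LIMITATIONS

The two costs have different sources. The factor $N_n$ counts the statistically distinguishable values of the order parameter, and both kinds of generator must retain that value. The repulsive factor comes from cancelling fluctuations with nonnegative transition weights.

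We do not determine the exact classical exponent when $\tau>0$. For small $\tau$, the bounds $\tau/23$ and $1/2$ are far apart. The constants and the threshold $\varepsilon_0$ depend on the model, and we do not track dependence on vanishing error. The alphabet is fixed and the target is exchangeable. The upper bounds concern retained memory and make no claim about running time.

## AI USE STATEMENT

An AI system produced the results and text. The proofs have not been machine-checked or independently refereed. No claim relies on numerical computation.

## A FREE-ENERGY ESTIMATES AND EXAMPLES

### A.1 Proof of Lemma 5

By Stirling's formula, the total weight of the strings of type $\ell\in\Omega$ is

$$(1+o(1))\,n^{-d/2}\rho(\ell)e^{-n\Phi(\ell)},\qquad\rho(p)=(2\pi)^{-d/2}\prod_{a=0}^dp_a^{-1/2},$$

uniformly in $\ell$. For a type outside $\Omega$, the weight is at most $e^{-n\Phi(\ell)}\le e^{-cn}$.

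The function $\Phi$ is nonnegative and has bounded Hessian near $\Omega$. Taking a small gradient step therefore shows that $|\nabla\Phi|^2\le C\Phi$ on $\Omega$. Where $\Phi\le n^{-1/2}$, it follows that $n\Phi$ and $\sqrt n\nabla\Phi$ vary by $o(1)$ across a cell of the type lattice. The remaining region has weight $O(e^{-c\sqrt n})$. We may thus replace sums over types by $n^d$ times integrals. Equation (2) now gives (a), and the convergence in (c) with $\bar\mu\propto\rho\mu$.

Using (2) at $s=n/2$ bounds $\mathbb Ee^{n\Phi(L)/2}$, which proves tightness. Also,

$$\operatorname{Vol}\{n\Phi\le B'\}\le e^{B'}\int e^{-n\Phi}=O(n^{-d/2}N_n).$$

Because $\sqrt\Phi$ is Lipschitz, the disjoint grid cubes about the points counted in (b) lie in such a set. This proves (b).

For each row $v$ of $\Xi$, integration by parts gives

$$n\int\psi\rho\,(v\cdot\nabla\Phi)^2e^{-n\Phi}=\int v\cdot\nabla\big(\psi\rho\,v\cdot\nabla\Phi\big)e^{-n\Phi}.$$

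Divide by $\int_\Omega\rho e^{-n\Phi}$, apply (2), and use $\nabla\Phi=0$ on $\mathcal M$. Summing over rows proves the inequality in (c).

Given $L=\ell$, the target is uniform on the type class. Under $\ell^{\otimes n}$ this is the most probable of at most $(n+1)^d$ types. This gives the first claim of (d). Hoeffding's inequality and a union bound give the second. ∎

### A.2 Corollary 4 and Table 1

The first dichotomy follows directly from Theorems 2 and 3. For the second, let $p\in\mathcal M$. Fatou's lemma gives

$$\liminf_nn^{d/2}\int e^{-n\Phi}\ge\int_{\mathbb R^d}e^{-\xi^\top\nabla^2\Phi(p)\xi/2}\,d\xi .$$

So $N_n\to\infty$ if some minimizer is degenerate. Otherwise $\mathcal M$ is finite, and Laplace's method gives $N_n=1$ and $\operatorname{supp}\mu=\mathcal M$. In that case $\tau=0$ exactly when $\nabla^2F\succeq0$ on $\mathcal M$, and the two theorems finish the proof.

In the first three rows of Table 1, $F$ is convex, so $\tau=0$. We give each $F$ up to an additive constant.

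*Curie–Weiss.* Here $d=1$, $F=(2p_1-1)^2/2$, and $\Phi\asymp(2p_1-1)^4$. Hence $\lambda=1/4$ and $m=1$.

*Blume–Capel.* On spins $\{-,0,+\}$, take $F=\frac32u^2-(\log4)(p_++p_-)$, where $u=p_+-p_-$. At fixed $u$, the minimum of $\Phi$ is $R(u)-\frac32u^2$, where $R$ is the Legendre transform of $\log((2+\cosh t)/3)$. Comparing power series shows that this logarithm is below $t^2/6$ for $t\ne0$, with a gap of order $t^6$ near zero. So $\Phi$ has one minimizer, with sixth-order growth along one curve and quadratic growth across it. Hence $\lambda=\frac16+\frac12$ and $m=1$.

*Crossing circles.* For $d=2$, let $f_1,f_2$ be the quadratic equations of two interior circles that cross transversally. Take $F=\phi-c(f_1f_2)^2$, which is convex for small $c>0$. At a crossing, the Laplace integral is comparable to $\int_{[-1,1]^2}e^{-nx^2y^2}\asymp n^{-1/2}\log n$. The rest of the circles contributes $O(n^{-1/2})$.

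*Antiferromagnet.* The free energy is strongly convex and is minimized at the uniform law. There $A_p=-(\beta/q)I$, which gives the stated $\tau$.

## B LOCALIZATION FOR THE CLASSICAL UPPER BOUND

Fix a small $\kappa>0$. Write $A_z=A_z^+-A_z^-$ for the positive and negative parts, and put $\tilde A_z=A_z^++\kappa I$. For $z\in\Omega\cap(\sigma/\sqrt n)\mathbb Z^d$, let $\zeta_z=\sqrt n\,\Sigma_z^{-1/2}(L-z)$ and

$$\chi_z=\sigma^d\Big(\frac{\det\tilde A_z}{\det(2\pi\Sigma_z)}\Big)^{1/2}e^{-\zeta_z^\top\tilde A_z\zeta_z/2}.$$

The matrices are continuous in $z$ and uniformly positive definite. When $L$ is near $\mathcal M$, the sum $\sum_z\chi_z$ is therefore, up to $o(1)$, a Riemann sum of mesh $\sigma$ for a Gaussian probability density. For small $\sigma$ and large $n$, it is within $\kappa$ of one there, and it is at most $2$ everywhere.

Choose $\delta_n\to0$ so slowly that $\sqrt n\delta_n\to\infty$ and $P_n(\operatorname{dist}(L,\operatorname{supp}\mu)>\delta_n/2)\to0$. Let $\mathcal Z$ consist of the grid points with $n\Phi(z)\le B$ and $\operatorname{dist}(z,\operatorname{supp}\mu)\le\delta_n$. Lemma 5(b) and the Gaussian tails give, for large $B$ and $n$,

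$$|\mathcal Z|=O(N_n),\qquad\mathbb E_{P_n}\Big|1-\sum_{z\in\mathcal Z}\chi_z\Big|\le3\kappa .$$

Thus $P_n$ is within $3\kappa$ of a mixture of the laws $P_{n,z}\propto\chi_zP_n$.

We claim that all these laws have generators of width $O(n^{\lceil\tau\rceil/2})$ and error at most $C_d\kappa$, uniformly in $z\in\mathcal Z$, where $C_d$ depends only on $d$. Suppose not, and take a sequence $z_n$ along which the least such width divided by $n^{\lceil\tau\rceil/2}$ diverges. Pass to a subsequence on which $z_n\to p\in\operatorname{supp}\mu$ and $-\sqrt n\,\Sigma_{z_n}^{1/2}\nabla\Phi(z_n)\to v$.

By Lemma 5(a), no type has $P_n$-probability more than a constant times that of any type with $|\zeta_{z_n}|\le1$. The Gaussian factor $\chi_{z_n}$ therefore makes $\zeta=\zeta_{z_n}$ tight under $P_{n,z_n}$. By (3), this law is within $o(1)$ of the law proportional to

$$z_n^{\otimes n}\exp\big(v\cdot\zeta-\tfrac12\zeta^\top(A_p^-+\kappa I)\zeta\big).$$

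Delete $\kappa I$, and adjust $v$ to preserve the limiting mean of $\zeta$. By the central limit theorem and uniform integrability, the resulting change in total variation tends to the distance between two Gaussians with equal means. Their precision matrices are $I+A_p^-+\kappa I$ and $I+A_p^-$, so this distance is $O_d(\kappa)$. Lemma 6 now applies with $A=A_p^-$ and $j=\lceil\tau(p)\rceil\le\lceil\tau\rceil$. This contradicts the choice of $z_n$ and proves the claim.

A generator for the mixture samples $z$ during its first transition and retains it. Its width is $O(N_nn^{\lceil\tau\rceil/2})$. Taking $(3+C_d)\kappa\le\varepsilon$ completes Theorem 2. ∎

## C THE REPULSIVE LOWER BOUND

### C.1 A dominated part of the generator

Let $p_*\in\operatorname{supp}\mu$ be the point in Theorem 3. Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $A_{p_*}$ with eigenvalues $-h_i$. Define $k\times d$ matrices $\Lambda$ and $\Xi$ with respective rows $u_i^\top\Sigma_{p_*}^{-1/2}$ and $u_i^\top\Sigma_{p_*}^{1/2}/(1+h_i)$. Then

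$$\Lambda\Sigma_{p_*}\Lambda^\top=I,\qquad\Xi\nabla^2\Phi(p_*)=\Lambda,\qquad\operatorname{tr}\big(\Xi\nabla^2\Phi(p_*)\Xi^\top\big)=k-\tau .$$

Fix $\kappa,\delta>0$, to be taken small in terms of $F$. Choose $T_0$ large and a ball $\mathcal U\subset\Omega$ about $p_*$ small, so that for $p\in\mathcal U$,

$$(1-\kappa)I\preceq\Lambda\Sigma_p\Lambda^\top\preceq(1+\kappa)I,\qquad\operatorname{tr}\big(\Xi\nabla^2\Phi(p)\Xi^\top\big)\le k-\tau+\kappa, \tag{4}$$

and every centered Gaussian vector $G$ with $\mathbb E|G|^2\le3$ satisfies

$$\mathbb E\min\{T_0,|\Xi\nabla^2\Phi(p)G|^2\}\ge\mathbb E|\Lambda G|^2-\kappa. \tag{5}$$

Take a smooth $0\le\psi\le1$ supported inside $\mathcal U$, with $\psi(p_*)>0$. Then $\alpha=\int\psi\,d\bar\mu>0$. The error $\varepsilon_0<\alpha/2$ will be fixed in Lemma 9.

Let $Q$ be the joint law of the outputs and states of an optimal generator with error $\varepsilon_0$, and let $W$ be its width. By Theorem 2, $cN_n\le W\le n^{d+1}$ for large $n$. Define a probability measure $\nu$ by

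$$\frac{d\nu}{dQ}=\frac1{\alpha_n}\,\psi(L)\,\mathbf 1_{\mathcal T}\min\Big\{1,\frac{P_n(X)}{Q(X)}\Big\}.$$

The normalizer satisfies $\alpha_n\ge\alpha-\varepsilon_0-o(1)$. Hence

$$\nu\le CQ,\qquad\nu_X\le CP_n, \tag{6}$$

where $\nu_X$ is the output marginal. An event of overwhelming probability under $Q$ or $P_n$ thus has overwhelming probability under $\nu$.

### C.2 Subtracting the critical memory

**Lemma 8.** $\frac1n\sum_{t=0}^nH_\nu(S_t\mid L)\le\log(W/N_n)+O(\log\log n)$.

*Proof.* Times within $n/\log n$ of either end contribute $O(1)$. At any other time $t$, let $U,V$ be the empirical distributions of the prefix and the suffix. On $\mathcal T$ both are within $r=n^{-1/2}\log^2n$ of $L$. Put $\pi_s(v,r')=Q(|V-v|\le r'\mid S_t=s)$. Under $Q$, the variables $U$ and $V$ are independent given $S_t$. Therefore

$$Q\big(|V-U|\le2r,\ \pi_{S_t}(U,2r)<1/\log n\big)\le1/\log n .$$

By (6), with $\nu$-probability $1-O(1/\log n)$ the state lies in $\mathcal D_L=\{s:\pi_s(L,3r)\ge1/\log n\}$. Lemma 5(a) gives

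$$\mathbb E_\nu|\mathcal D_L|\le C\log n\sum_s\mathbb E_{P_n}\pi_s(L,3r)\le C(\log n)^{2d+1}\,W/N_n .$$

Since $\log W=O(\log n)$, we have $H_\nu(S_t\mid L)\le\mathbb E_\nu\log(1+|\mathcal D_L|)+O(1)$. Jensen's inequality and $W\ge cN_n$ finish the proof. ∎

### C.3 Endpoint states predict block sums

For $J=(a,c]$, write $S_{\partial J}=(S_a,S_c)$ and

$$y_J=|J|^{-1/2}\Lambda(Y_J-|J|L),\qquad\hat y_J=\mathbb E_\nu[y_J\mid S_{\partial J},L].$$

Under $\nu$, both vectors are $O(\log n)$.

**Lemma 9.** *If $\varepsilon_0$ is small enough, then uniformly over partitions of $(0,n]$ into intervals of length at most $n^{1-\delta}$,*

$$\sum_J\frac{|J|}n\,\mathbb E_\nu|y_J-\hat y_J|^2\le k-\tau+3\kappa+o(1).$$

*Proof.* **Truncation.** Under $Q$, the blocks are independent given all endpoint states, and the conditional law of block $J$ depends only on $S_{\partial J}$. Let $q_J$ be a coordinatewise median of $Y_J$ under this conditional law. Put $r_J=\sqrt{|J|}\log n$. Call $J$ *near* a type $\ell$ if $\big\|q_J-|J|\ell\big\|_\infty\le r_J$, and *far* otherwise.

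For fixed $\ell$, each far block has $\big|Y_J-|J|\ell\big|>r_J$ with conditional probability at least $1/2$. Hence

$$Q\big(\mathcal T,\ L=\ell,\ \text{more than }\log^2n\text{ blocks are far from }\ell\big)\le2^{-\log^2n}.$$

Summing over $\ell$ shows that, with overwhelming $\nu$-probability, at most $\log^2n$ blocks are far from $L$. Those blocks then satisfy $\sum r_J^2=o(n)$.

Let $\mathcal B_J=\{\|Y_J-q_J\|_\infty\le2r_J\}$. On $\mathcal T$, this event holds for every block near $L$. Let $\mathcal G$ record the endpoint states, the indicators of the $\mathcal B_J$, and the sums $Y_J$ for which $\mathcal B_J$ fails. Given $\mathcal G$, the vectors $Z_J=Y_J-\mathbb E_Q[Y_J\mid\mathcal G]$ are independent under $Q$, centered, and $O(r_J)$. Put

$$\Gamma=\frac1n\sum_J\operatorname{Cov}_Q(Z_J\mid\mathcal G).$$

**Concentration.** We have $\sum_Jr_J^4\le n^{2-\delta}\log^4n$. By Hoeffding's inequality, the following statements hold with overwhelming probability:

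$$\frac1n\sum_J|\Lambda Z_J|^2=\operatorname{tr}(\Lambda\Gamma\Lambda^\top)+o(1),$$

$$\frac1n\sum_{J\text{ near }\ell}\mathbf 1_{\mathcal B_J}\big|Y_J-|J|\ell\big|^2\ge\frac1n\sum_{J\text{ near }\ell}\mathbb E_Q\big[|Z_J|^2\mid\mathcal G\big]-o(1)\quad\text{for all types }\ell,$$

$$\frac1n\sum_J\big|Y_J-|J|L\big|^2\le2 .$$

The first two hold under $Q$, by conditioning on $\mathcal G$. The third holds under $P_n$: use Lemma 5(d) and $\operatorname{tr}\Sigma_\ell\le1$, after truncating each summand at $r_J^2$. Together with the bound on far blocks, the last two statements give $\operatorname{tr}\Gamma\le3$ with overwhelming $\nu$-probability.

Predict $Y_J$ by $\mathbb E_Q[Y_J\mid S_{\partial J},\mathcal B_J]$ if $J$ is near $L$, and by $|J|L$ otherwise. This predictor depends only on $(S_{\partial J},L)$. Under $\nu$, its error is $Z_J$ on near blocks and at most $r_J$ on far blocks. Conditional expectation minimizes squared error, and all the normalized sums involved are $O(\log^2n)$. The left side of the lemma is therefore at most

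$$\mathbb E_\nu u+\kappa+o(1),\qquad u=\big(\operatorname{tr}(\Lambda\Gamma\Lambda^\top)-\kappa\big)_+\mathbf 1\{\operatorname{tr}\Gamma\le3\}. \tag{7}$$

**A bounded test.** Let $f=\psi(L)\min\{T_0,n|\Xi\nabla\Phi(L)|^2\}$ and $\bar\ell=\mathbb E_Q[L\mid\mathcal G]$. Condition on a value of $\mathcal G$ with $\operatorname{tr}\Gamma\le3$. The vector $\xi=\sqrt n(L-\bar\ell)=n^{-1/2}\sum_JZ_J$ has covariance $\Gamma$ and uniformly $o(1)$ summands. By Lindeberg's theorem, its law is uniformly within $o(1)$ of $N(0,\Gamma)$ in bounded-Lipschitz distance.

In conditional probability, $\psi(L)=\psi(\bar\ell)+o(1)$. If $\bar\ell\in\mathcal U$, then also

$$\sqrt n\,\Xi\nabla\Phi(L)=\sqrt n\,\Xi\nabla\Phi(\bar\ell)+\Xi\nabla^2\Phi(\bar\ell)\xi+o(1).$$

Translating a centered Gaussian cannot increase its probability of lying in a centered ball (Anderson, 1955). So (5) gives $\mathbb E_Q[f\mid\mathcal G]\ge u\,\mathbb E_Q[\psi(L)\mid\mathcal G]-o(1)$. This inequality is trivial when $\operatorname{tr}\Gamma>3$. By Lemma 5(c) and (4),

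$$\alpha_n\mathbb E_\nu u\le\mathbb E_Q[\psi(L)u]\le\mathbb E_Qf+o(1)\le\alpha(k-\tau+\kappa)+T_0\varepsilon_0+o(1).$$

Since $\alpha_n\ge\alpha-\varepsilon_0-o(1)$, a small $\varepsilon_0$ gives $\mathbb E_\nu u\le k-\tau+2\kappa+o(1)$. Substituting in (7) proves the lemma. ∎

### C.4 Adding the scales

By (6) and Lemma 5(d),

$$\mathbb E_\nu D_{\rm KL}\big(\nu(\cdot\mid L)\,\|\,Q\big)=D_{\rm KL}(\nu\|Q)+H_\nu(L)=O(\log n),$$

$$\mathbb E_\nu D_{\rm KL}\big(\nu_X(\cdot\mid L)\,\|\,L^{\otimes n}\big)\le D_{\rm KL}(\nu_X\|P_n)+d\log(n+1)=O(\log n).$$

Divide time into windows of length $n'=\lfloor n^{1-\delta}\rfloor$, discarding the remainder. For each window and each value of $L$, let $\eta$ be the sum of two relative entropies. The first compares the conditional path law in the window with the kernels of $Q$, started from the same initial marginal. The second compares the conditional output law with i.i.d. draws from $L$. By the chain rule and convexity, the sum of $\mathbb E\eta$ over windows is $O(\log n)$. Its average is therefore $O(n^{-\delta}\log n)$.

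Fix an integer $R\ge16$. Put $b_i=R^i\lceil n^\delta\rceil$, and let $M$ be largest with $b_M\le n^{1-2\delta}$. Thus

$$M=(1-3\delta+o(1))\frac{\log n}{\log R}.$$

Let $J_i$ be a uniformly random interval of length $b_i$ in a uniformly random window. From now on, expectations are under $\nu$ and include this choice, and all $o(1)$ terms are uniform in $i$. For $i\ge1$, define

$$I_i=\mathbb E\,D_{\rm KL}\big(\nu(X_{J_i^\circ}\in\cdot\mid S_{\partial J_i},L)\,\big\|\,L^{\otimes|J_i^\circ|}\big).$$

This exceeds the averaged conditional mutual information by at most the average of $\eta$. Apply Lemma 7 for each window and type, average, and use Lemma 8. The result is

$$\sum_{i=1}^MI_i\le\log(W/N_n)+o(\log n). \tag{8}$$

Average Lemma 9 over the $b_i$ shifts of the partition into blocks of length $b_i$. Each full block receives weight $1/n$, while each value of $J_i$ has probability $(1+o(1))/n$. Hence

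$$\mathbb E|y_{J_i}-\hat y_{J_i}|^2\le k-\tau+3\kappa+o(1). \tag{9}$$

By Pinsker's inequality, the outputs in a window, given $L$, are on average within $n^{-\delta/3}$ of i.i.d. The vector $y_{J_i}$ is $O(\log n)$ under $\nu$, and with overwhelming probability under the i.i.d. law. So (4) gives

$$\big|\mathbb E|y_{J_i}|^2-k\big|\le k\kappa+o(1). \tag{10}$$

Let $J^-$ and $J^+$ be the two end pieces of $J=J_i$, each of length $b_{i-1}$. The law of each is at most $1+o(1)$ times the law of $J_{i-1}$. We have

$$y_J=y^\circ+R^{-1/2}(y_{J^-}+y_{J^+}),\qquad y^\circ=|J|^{-1/2}\Lambda(Y_{J^\circ}-|J^\circ|L). \tag{11}$$

We now bound $I_i$ from below in two ways. Both use the variational inequality $D_{\rm KL}(\pi'\|\pi)\ge\mathbb E_{\pi'}g-\log\mathbb E_\pi e^g$.

**The exponent $\tau/23$.** Take $R=16$ and $\kappa<1/8$, and put $e_i=(\mathbb E|\hat y_{J_i}|^2)^{1/2}$. By (9) and (10),

$$\tau-(k+3)\kappa-o(1)\le e_i^2\le2k .$$

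Under i.i.d. draws from $\ell\in\mathcal U$, the covariance of $y^\circ$ is at most $\frac78(1+\kappa)I$, and its summands are $O(n^{-\delta/2})$. Hence $\log\mathbb Ee^{v\cdot y^\circ}\le|v|^2/2$ for $|v|=O(\log n)$ and large $n$. Take $g=v\cdot y^\circ$ with $v=\mathbb E_\nu[y^\circ\mid S_{\partial J},L]$. This gives $\mathbb E|v|^2\le2I_i$.

Next consider an end piece. Given $L$ and $S_{\partial J^\pm}$, the mutual information between $X_{J^\pm}$ and the remaining endpoint state of $J$ is at most $\eta$, because it vanishes under the Markov reference law. By Pinsker's inequality and $|y_{J^\pm}|=O(\log n)$, also conditioning on that state changes the conditional mean of $y_{J^\pm}$ by $o(1)$ in $L^2$. Jensen's inequality then gives $\|\mathbb E_\nu[y_{J^\pm}\mid S_{\partial J},L]\|_2\le e_{i-1}+o(1)$.

Taking conditional expectations in (11) yields

$$e_i\le\sqrt{2I_i}+\tfrac12e_{i-1}+o(1).$$

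Summing and applying Cauchy–Schwarz gives $\frac12\sum_{i=1}^Me_i\le(2M\sum_iI_i)^{1/2}+o(M)$. Therefore

$$\sum_{i=1}^MI_i\ge\frac{(1-3\delta)\big(\tau-(k+3)\kappa\big)-o(1)}{8\log16}\,\log n .$$

Since $8\log16<22.2$, inequality (8) gives $W\ge N_nn^{\tau/23}$ for small $\kappa,\delta$ and large $n$.

**The strong-repulsion exponent.** We may assume $\log(2/\gamma)>6$, since otherwise the first bound is stronger. Take $R=\lceil1/\gamma\rceil$, so that $16\le R\le2/\gamma$. Recall that $k-\tau=k\gamma$. For small $\kappa$ and large $n$, (9)–(11) give

$$\|y^\circ-\hat y_J\|_2\le\sqrt{k\gamma+3\kappa}+2\sqrt{k\gamma(1+\kappa)}+o(1)\le\sqrt{10k\gamma}.$$

Put $s=1/(10\gamma)$. Under the i.i.d. law, $y^\circ$ has covariance at least $I/2$. The central limit theorem then gives $\sup_v\mathbb Ee^{-s|y^\circ-v|^2}\le(1+s)^{-k/2}+o(1)$, uniformly over $\ell\in\mathcal U$. Taking $g=-s|y^\circ-\hat y_J|^2$ yields

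$$I_i\ge\frac k2\log(1+s)-k-o(1)\ge\frac k2\big(\log(2/\gamma)-5\big)-o(1),$$

because $2+\log20<5$. By (8),

$$\frac{\log(W/N_n)}{\log n}\ge(1-3\delta)\,\frac k2\Big(1-\frac5{\log(2/\gamma)}\Big)-o(1).$$

For small $\delta$ and large $n$, this exceeds the second exponent in Theorem 3. Finally, $K_\varepsilon\ge K_{\varepsilon_0}$ whenever $\varepsilon\le\varepsilon_0$, which completes the proof. ∎
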